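\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtcolorbox{question}[1]{colback=white,colframe=black!50,title=\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\dv}{div}

\title{When Is Muon the Best Use of a Gradient?\\
Exact Minimaxity and a Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
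\maketitle

\begin{abstract}
Muon keeps the singular vectors of a matrix gradient and discards its singular values. Isotropic curvature models justify this exactly only at a kink of the curvature profile, or after a worst-case operation that reduces the curvature to the operator norm. We show that neither is needed when the gradient is generated by the curvature model itself. The input law and the convex profile are arbitrary and unknown. An update may be any function of the gradient, and it is scored by its Euclidean progress toward the minimizer.

When the output curvature is isotropic, we prove that Muon is exactly minimax optimal among all update rules, in every dimension. Its step size is the geometric mean of the singular values of the weight displacement. For a large square Gaussian displacement, one step removes at least a fraction $1/e-o(1)$ of the squared distance, whatever the input law. We then allow an output curvature of condition number $\kappa$. For Gaussian displacements and bounded aspect ratio, Muon removes a fraction of order $1/\log^2\kappa$, and no rule can guarantee more than a constant multiple of this. For quadratic losses with isotropic output curvature and a fixed input law, we also determine the minimax fraction up to an additive $1/m$, where $m$ is the output dimension.
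\end{abstract}

\section{Introduction}

Muon~\cite{jordan} moves a weight matrix along an approximate polar factor of its momentum-averaged gradient. For a gradient $G=U\Sigma V^\top\in\R^{m\times n}$, the idealized direction is $P=UV^\top$. The method trains large language models efficiently~\cite{liu}, even though it ignores $\Sigma$ entirely. The usual explanation is that $P$ is the steepest-descent direction for the operator norm~\cite{bernstein,pethick}. This accounts for the update once that norm has been chosen, but it leaves the choice unexplained.

Su~\cite{su} proposed to derive the update from curvature instead. His Isotropic Curvature Model minimizes
\[
-\langle G,Q\rangle+\E_x H(\|Qx\|_2)
\]
with $x$ uniform on the sphere, and a multiple of $P$ is optimal if $H$ has a large enough kink. Xu~\cite{xu} showed that this mechanism is fragile. If $x=R\zeta$ with $\zeta$ uniform and $R$ atomless, then $P$ is an optimal direction only when $G$ is already a multiple of $P$. Xu recovered the polar direction by taking the worst case over all laws of $\zeta$, which turns the curvature term into a function of $\|Q\|_{\rm op}$. Zeng~\cite{zeng} then showed that, for macroscopically nonuniform spectra, Su's kink must be exponentially large in $n$.

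In these models the gradient and the curvature are specified separately. In an actual loss they are linked, because the gradient is curvature acting on the displacement $D=W-W^\star$ from a minimizer. A large singular value of $G$ may mean that there is a long way to go, or only that some input direction occurs often.

Two recent papers use this link for quadratic losses, and they are the closest to ours. Du and Su~\cite{du} write $G=ADB$, with output curvature $A$ and input second moment $B$. They show that $\polar(GB^{-1})$ is the Newton direction when $DD^\top\propto I$. Shulgin et al.~\cite{shulgin} treat a single curvature factor. They show that one polar step reaches the minimizer exactly when $D$ is a scaled isometry, and they bound the loss decrease in terms of the condition number of $D$. Other comparisons of Muon with particular methods appear in~\cite{davis,gonon,ma}, and Kim et al.~\cite{kim} give a heuristic argument for one-step optimality in an associative memory model.

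A generic displacement is not an isometry, and then one gradient does not determine $D$. The natural problem is to estimate $D$ as well as possible. We study it for the losses
\begin{equation}\label{eq:model}
f(W)=\Phi(W-W^\star),\qquad \Phi(X)=\E_{x\sim\mu}H(\|Xx\|_A),\qquad \|y\|_A^2=y^\top Ay .
\end{equation}
We call~\eqref{eq:model} the \emph{self-consistent curvature model}. For $A=I$, the function $\Phi$ is Xu's curvature term with arbitrary radial and directional laws. An update $Q$ is scored by its \emph{gain}
\[
\Gamma(Q,D)=\|D\|_F^2-\|D-Q\|_F^2=2\langle Q,D\rangle-\|Q\|_F^2 .
\]
The operator norm appears in neither the loss nor the score.

\begin{question}{Question 1: The best use of one gradient}
Suppose that $A=I$ and the input law is unknown. Among all functions of the gradient, which one guarantees the largest gain?
\end{question}

The answer is Muon. Fix the singular values of $D$ and let $g$ be their geometric mean. We prove that
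\[
\sup_{\text{rules }\cA}\ \inf_{\mu,H,D}\ \Gamma(\cA(G),D)=ng^2,
\]
and that the rule $G\mapsto gP$ attains this value.

Output curvature in trained networks need not be isotropic~\cite{zeng}. When both Kronecker factors~\cite{martens} are anisotropic, orthogonalization no longer cancels the curvature, even if $D$ is an isometry. One might therefore expect the gain to decay like a power of the condition number.

\begin{question}{Question 2: Anisotropy on both sides}
Suppose that $A$ has condition number at most $\kappa$ and the input law is still arbitrary. How much progress does Muon make, and can another rule make substantially more?
\end{question}

For a Gaussian displacement the decay is only logarithmic. Muon removes a fraction of order $1/\log^2\kappa$ of the squared distance, and this order is the best possible. To our knowledge, neither the guarantee nor the matching impossibility result was known.

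\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Exact minimaxity.} With isotropic output curvature, Muon is minimax among all randomized rules, for every radial law and every convex, strictly increasing profile (Theorem~\ref{thm:exact}).
\item \textbf{Rigidity at a given gradient.} If the singular values of the observed gradient are spread over many scales, every update that matches Muon's guarantee is close to Muon's update (Theorem~\ref{thm:rigid}).
\item \textbf{A logarithmic law.} With output condition number $\kappa$, the minimax fraction is $\Theta(1/\log^2\kappa)$, and Muon attains this order (Theorem~\ref{thm:log}). No other power of the singular values has a dimension-free guarantee (Corollary~\ref{cor:compare}).
\item \textbf{Sharp constants for a fixed input law.} For quadratic losses with $A=I$, a rank-dependent version of Muon is minimax up to an additive $1/m$. Muon itself asymptotically attains at least $8/9$ of the minimax value (Theorem~\ref{thm:taper}).
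\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:exact} and~\ref{sec:log} answer Questions 1 and 2. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} discusses what the results do and do not cover.

\section{The Self-Consistent Curvature Model}\label{sec:model}

\subsection{Why Singular Values Are Not Distances}

Take $m=n=2$, $A=I$ and $H(t)=t^2/2$, so that $G=DB$ with $B=\E xx^\top$. Suppose that we observe $G=\diag(1,\eps)$. For $\eps s^2<1$, both of the pairs
\[
D_\pm=\begin{pmatrix}1&\pm s\\ \pm\eps s&1\end{pmatrix},\qquad
B_\pm=\begin{pmatrix}1&\pm s\\ \pm s&1/\eps\end{pmatrix}^{-1}\succ0
\]
produce this gradient. The matrices $D_+$ and $D_-$ have the same singular values, and no rule can tell them apart. The update that minimizes the larger of the two errors is their midpoint, which is $I=\polar(G)$.

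When $\eps$ is small, $D_\pm$ is nearly triangular with a constant diagonal. The gradient hides the sign of the off-diagonal part, and what remains is the polar factor. Section~\ref{sec:exact} shows that the worst case has this form in every dimension.

\subsection{Formulation and Assumptions}

A \emph{model} is a triple $(H,\mu,A)$, which we denote by its function $\Phi$ in~\eqref{eq:model}. The optimizer observes some $G\in\partial\Phi(D)$. A \emph{rule} $\cA$ is a measurable, possibly randomized, map from $G$ to an update $Q\in\R^{m\times n}$, and the new weights are $W-Q$. Rules need not be equivariant or efficiently computable.

A model is \emph{quadratic} if $H(t)=t^2/2$. In that case $G=ADB$ with $B=\E xx^\top$, the displacement $D$ is the Newton step, and
\[
f(W-Q)-f(W)=-\langle G,Q\rangle+\Phi(Q)
\]
has exactly the form studied in~\cite{su,xu}. For other profiles, $\Phi$ describes the loss around the minimizer rather than around the current point. The score also has a meaning in that framework, since $\|D-Q\|_F^2=n\,\E\|(D-Q)\zeta\|_2^2$ for $\zeta$ uniform on the sphere. The gradient thus comes from an arbitrary input law, while the result is evaluated under the uniform one.

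\paragraph{Standing assumptions.}
We take $m\ge n$ and $A\succ0$. The profile $H:[0,\infty)\to\R$ is convex and strictly increasing, and it may have kinks. The support of $\mu$ spans $\R^n$, and $\Phi$ is finite everywhere. We write $\cF_\kappa$ for the class of models in which $A$ has condition number at most $\kappa$. This class places no restriction on the conditioning of $\mu$.

The displacement has singular values $d_1\ge\dots\ge d_n>0$, and we put
\[
g=(d_1\cdots d_n)^{1/n},\qquad \chi=d_1/d_n .
\]
For the gradient we write $G=U\Sigma V^\top=\sum_i\sigma_iu_iv_i^\top=PS$, where $\sigma_1\ge\dots\ge\sigma_n$, $P=UV^\top$ and $S=V\Sigma V^\top$. The letters $c$ and $C$ denote positive universal constants whose values may change.

\section{Exact Minimaxity of the Polar Update}\label{sec:exact}

\subsection{From One Gradient to the Compatible Displacements}

\begin{lemma}\label{lem:factor}
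Every $G\in\partial\Phi(D)$ has the form $G=ADM$ with $M\succ0$. In particular, $G$ has full column rank. Conversely, every $M\succ0$ arises from a quadratic model.
\end{lemma}

In $\cF_1$, the displacements with singular values $d=(d_1,\dots,d_n)$ that could have produced $G$ therefore form the set
\[
\cC_d(G)=\{G\Theta:\ \Theta\succ0,\ G\Theta\text{ has singular values }d\}.
\]
A rule must choose one update for all of them.

\begin{theorem}[Muon is exactly minimax]\label{thm:exact}
For all $m\ge n\ge1$ and all $d$,
\begin{equation}\label{eq:exact}
\sup_{\cA}\ \inf_{\Phi,D,G}\ \E\,\Gamma(\cA(G),D)=ng^2 .
\end{equation}
The infimum is over $\Phi\in\cF_1$, matrices $D$ with singular values $d$, and $G\in\partial\Phi(D)$. The expectation is over the randomness of the rule. The supremum is attained by $\cA(G)=gP$.

The same conclusions hold if $A=I$ and $x=R\zeta$ with $R$ independent of $\zeta$, where the profile $H$ and the law of $R\not\equiv0$ are fixed and known, and only the law of $\zeta\in\mathbb S^{n-1}$ varies.
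\end{theorem}

Competing rules may depend on all of $d$, whereas Muon uses only $g$, and only as a step size. The guarantee can also be stated without a step size:
\[
\cos\angle(P,D)\ \ge\ \frac{(d_1\cdots d_n)^{1/n}}{\big((d_1^2+\dots+d_n^2)/n\big)^{1/2}} .
\]
For an $n\times n$ standard Gaussian $D$, the variable $(\det D)^2$ is a product of independent chi-squared variables with $1,\dots,n$ degrees of freedom. Hence $g^2/n\to1/e$ in probability, and the right-hand side tends to $e^{-1/2}\approx0.61$. This holds although $\chi$ is of order $n$, and even if the input law is chosen after $D$ has been drawn.

\paragraph{Known input covariance.}
Consider a quadratic model with $m\le n$ in which $B$ is known and $A\succ0$ is arbitrary. Observing $G$ is then the same as observing $(GB^{-1})^\top=D^\top A$. The hard instances for Theorem~\ref{thm:exact} can be taken quadratic, so the theorem applies to $D^\top$. It shows that the Newton--Muon direction $\polar(GB^{-1})$ of~\cite{du} is exactly minimax in this setting, without the assumption $DD^\top\propto I$ used to derive it.

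\subsection{Rigidity for Spread Gradient Spectra}

A minimax statement could be driven by a few unusual gradients. The next theorem identifies a class of observed gradients at which the polar update is essentially forced.

\begin{theorem}[Optimality and uniqueness at a given gradient]\label{thm:rigid}
Let $G$ have full column rank and let $1\le b\le n$. Suppose that $\sigma_{i+b}\le\eps\sigma_i$ for all $i\le n-b$, and put
\[
\rho=\chi^{(b-1)/n}+\eps\chi^2 .
\]
Then
\[
ng^2\le\inf_{D\in\cC_d(G)}\Gamma(gP,D)\le\sup_Q\inf_{D\in\cC_d(G)}\Gamma(Q,D)\le\rho^2ng^2 .
\]
Moreover, every $Q$ with $\inf_{D\in\cC_d(G)}\Gamma(Q,D)\ge ng^2$ satisfies
\[
\|Q-gP\|_F\le2\sqrt{\rho^2-1}\,\|gP\|_F .
\]
\end{theorem}

For bounded $\chi$, the factor $\rho$ is close to one when no single scale contains a large share of the singular values of $G$. For example, if $\sigma_i=e^{-Li/n}$, then $b=\lceil n\log L/L\rceil$ gives $\rho=1+O_\chi(\log L/L)$ as $L\to\infty$, uniformly in $n$. The conditioning required of $G$ therefore does not grow with the dimension.

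\section{A Logarithmic Law for Anisotropic Output Curvature}\label{sec:log}

In this section the model is fixed first, and $D$ then has independent $N(0,1)$ entries. Any other variance only rescales the step sizes. Almost surely $\Phi$ is differentiable at $D$, so $G=\nabla\Phi(D)$. The \emph{efficiency} of a rule is the fraction of the expected squared distance that it removes:
\[
\Eff(\cA,\Phi)=\frac{\E\,\Gamma(\cA(G),D)}{mn}=1-\frac{\E\|D-\cA(G)\|_F^2}{\E\|D\|_F^2}.
\]
This setting has some empirical support. In Pythia models, Du and Su~\cite{du} report input condition numbers in the thousands to millions, together with high-rank weight displacements.

\subsection{The Minimax Efficiency}

\begin{theorem}[Logarithmic law]\label{thm:log}
Let $m\ge n\ge3$ and $\kappa\ge1$. Put $k=\lfloor(n-1)/2\rfloor$, $\Lambda=\log(1+\kappa)$ and
\[
\eta_\kappa=\frac{k^{5/2}e^{-2\Lambda/k}}{2\Lambda\,n\sqrt{mn}} .
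\]
Every $\Phi\in\cF_\kappa$ satisfies
\begin{equation}\label{eq:align}
\E\langle P,D\rangle\ge n\eta_\kappa .
\end{equation}
If $e\le\kappa\le e^{\sqrt n}$, then
\begin{equation}\label{eq:log}
\frac{c\,(n/m)^2}{\log^2\kappa}
\le\inf_{\Phi\in\cF_\kappa}\Eff(\eta_\kappa P,\Phi)
\le\sup_\cA\inf_{\Phi\in\cF_\kappa}\Eff(\cA,\Phi)
\le\frac{C\,(m/n)}{\log^2\kappa}.
\end{equation}
The last bound already holds over quadratic models with Gaussian inputs.
\end{theorem}

For bounded aspect ratio, Muon is therefore minimax up to a constant that does not depend on the dimension or on $\kappa$. Gradient descent behaves very differently. In a quadratic model with $B=I$, its efficiency at the best fixed step size is $(\tr A)^2/(m\tr A^2)$. This equals $4\kappa/(1+\kappa)^2$ when a fraction $1/(1+\kappa)$ of the eigenvalues of $A$ equal $\kappa$ and the others equal $1$.

\begin{corollary}\label{cor:compare}
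\leavevmode
\begin{enumerate}
\item[(a)] For every real $\alpha\ne0$, the direction $U\Sigma^\alpha V^\top$ has worst-case efficiency at most $1/n$ over $\cF_1$, even if its step size may depend on $D$.
\item[(b)] Let $m=n\to\infty$. In every quadratic model, the update $(\E g)\polar(GB^{-1})$ has efficiency at least $1/e-o(1)$, uniformly in $A$ and $B$.
\end{enumerate}
\end{corollary}

Part (a) singles out Muon within the family of spectral powers, which includes gradient descent and the methods of~\cite{dong}. Part (b) and~\eqref{eq:log} together show that, for square quadratic models, knowing the input covariance improves the minimax efficiency by a factor of order exactly $\log^2\kappa$.

\subsection{Sharp Constants for Isotropic Output Curvature}

The worst case in Theorem~\ref{thm:exact} lets the input law depend on the displacement. When the two are independent, the minimax value is larger, and the best rule differs slightly from Muon.

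\begin{theorem}\label{thm:taper}
Let $\Phi$ range over the quadratic models with $A=I$, and define
\[
\cA_\star(G)=\sum_{i=1}^n\sqrt{m-i}\;u_iv_i^\top,\qquad \eta=\frac1n\sum_{i=1}^n\sqrt{m-i}.
\]
Then
\begin{equation}\label{eq:taper}
1-\frac{n+1}{2m}\le\inf_\Phi\Eff(\cA_\star,\Phi)\le\sup_\cA\inf_\Phi\Eff(\cA,\Phi)\le1-\frac{n-1}{2m}.
\end{equation}
For every such $\Phi$, the Muon step satisfies
\[
\Eff(\eta P,\Phi)\ge\frac{\eta^2}{m},\qquad
\E\,\Phi(D-\eta P)\le\Big(1-\frac{\eta^2}{m}\Big)\E\,\Phi(D).
\]
As $n\to\infty$ with $n/m$ converging to a positive limit, $\eta^2/m$ is asymptotically at least $8/9$ of the minimax value.
\end{theorem}

For large square matrices the minimax value is $1/2$, and Muon guarantees $4/9$. The rule $\cA_\star$ also discards the magnitudes of the singular values. It keeps only their order, and it takes shorter steps along later singular directions.

\section{Proofs}\label{sec:proofs}

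We use the following standard matrix facts~\cite{bhatia}, together with Cauchy interlacing and the Eckart--Young theorem.
\begin{itemize}
\item[(M1)] If $Y\succ0$ and $v_1,\dots,v_k$ are orthonormal, then $\prod_{i\le k}v_i^\top Yv_i$ is at least the product of the $k$ smallest eigenvalues of $Y$. This follows from Hadamard's inequality and interlacing.
\item[(M2)] The product of the $k$ largest eigenvalue moduli of a square matrix is at most the product of its $k$ largest singular values (Weyl). Also, $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$ (Horn).
\end{itemize}
We also use the geometric mean decomposition~\cite{horn,jiang}.
\begin{itemize}
\item[(M3)] For any finite list of positive numbers, there is a real upper triangular matrix with these singular values whose diagonal entries all equal their geometric mean.
\end{itemize}

\subsection{Proofs for Section~\ref{sec:exact}}

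\begin{proof}[Proof of Lemma~\ref{lem:factor}]
The integrand in~\eqref{eq:model} is convex in $X$, and $\Phi$ is finite everywhere. Hence every subgradient of $\Phi$ is the expectation of an integrable selection of subgradients of the integrand~\cite{rw}. For $x\ne0$ we have $Dx\ne0$, so such a selection has the form
\[
\omega(x)\,ADxx^\top,\qquad \omega(x)\in\frac{\partial H(\|Dx\|_A)}{\|Dx\|_A}\subset(0,\infty).
\]
The point $x=0$ contributes nothing. Since $AD$ has a left inverse, $M=\E[\omega(x)xx^\top]$ is finite. It is positive definite because the support of $\mu$ spans $\R^n$. For the converse, take $H(t)=t^2/2$ and $\mu=N(0,M)$.
\end{proof}

\begin{lemma}[Muon's guarantee]\label{lem:trace}
Every $D\in\cC_d(G)$ satisfies $\langle P,D\rangle\ge ng$, and hence $\Gamma(gP,D)\ge ng^2$.
\end{lemma}

\begin{proof}
Write $D=PS\Theta$. The matrix $P^\top D=S\Theta$ is similar to $S^{1/2}\Theta S^{1/2}$, so its eigenvalues are positive. It has the same singular values as $D$, so its determinant is $g^n$. The AM--GM inequality gives $\tr(P^\top D)\ge ng$. The second claim follows because $\|P\|_F^2=n$.
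\end{proof}

\begin{lemma}[Indistinguishable displacements]\label{lem:family}
Under the hypotheses of Theorem~\ref{thm:rigid}, there is $\Theta\succ0$ with the following properties. The matrices
\[
D_J=G\,VJ\Theta JV^\top,\qquad J=\diag(\pm1,\dots,\pm1),
\]
all lie in $\cC_d(G)$, and their average $\bar D$ satisfies $\|\bar D\|_F\le\rho g\sqrt n$.
\end{lemma}

\begin{proof}
\emph{Step 1: balanced groups.}
Split $\{1,\dots,n\}$ into residue classes modulo $b$. For a class $I$, let $g_I$ be the geometric mean of $(d_i)_{i\in I}$. For each $k$,
\[
|I\cap[1,k]|\le\frac{k+b-1}{b},\qquad |I\cap(k,n]|\ge\frac{n-k-b+1}{b}.
\]
It follows that $|I\cap[1,k]|/|I|\le(k+b-1)/n$, a bound that is trivial when $k+b-1\ge n$. Therefore
\[
\log g_I=\log d_n+\sum_{k<n}\frac{|I\cap[1,k]|}{|I|}\log\frac{d_k}{d_{k+1}}
\le\log g+\frac{b-1}{n}\log\chi .
\]
Apply (M3) to $(d_i)_{i\in I}$ for each class, and place the result in the rows and columns indexed by $I$. This gives an upper triangular $K\in\R^{n\times n}$ with singular values $d$ and $0<K_{ii}\le g\chi^{(b-1)/n}$. Its entries vanish unless $i\equiv j\pmod b$.

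\emph{Step 2: a compatible displacement.}
Define
\[
\Theta=\Sigma^{-1}(\Sigma K^\top K\Sigma)^{1/2}\Sigma^{-1}\succ0,\qquad T=\Sigma\Theta .
\]
Then $T^\top T=K^\top K$, so $T=OK$ for an orthogonal matrix $O$. Since $D_J=UJTJV^\top$, each $D_J$ lies in $\cC_d(G)$. Averaging over $J$ gives $\bar D=U\diag(T_{11},\dots,T_{nn})V^\top$.

\emph{Step 3: the diagonal of $T$.}
The entries of $\Theta$ also vanish unless $i\equiv j\pmod b$. For $i>j$ in the same class, the symmetry of $\Theta$ gives $|T_{ij}|=(\sigma_i/\sigma_j)|T_{ji}|\le\eps|T_{ji}|$. Thus the strictly lower triangular part $N$ of $T$ satisfies $\|N\|_F\le\eps d_1\sqrt n$.

In the identity $O=(T-N)K^{-1}+NK^{-1}$, the first term is upper triangular. Hence
\[
\Big(\sum_{i>j}O_{ij}^2\Big)^{1/2}\le\|NK^{-1}\|_F\le\eps\chi\sqrt n .
\]
Each column of $K$ has norm at most $d_1$, so
\[
|T_{ii}|=\Big|\sum_{j\le i}O_{ij}K_{ji}\Big|\le K_{ii}+d_1\Big(\sum_{j<i}O_{ij}^2\Big)^{1/2}.
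\]
Taking the Euclidean norm over $i$ and using $d_1\le\chi g$ gives $\|\bar D\|_F\le\rho g\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The first inequality is Lemma~\ref{lem:trace}. Since $\Gamma$ is affine in $D$, every $Q$ satisfies
\begin{equation}\label{eq:average}
2^{-n}\sum_J\Gamma(Q,D_J)=\|\bar D\|_F^2-\|Q-\bar D\|_F^2\le\rho^2ng^2-\|Q-\bar D\|_F^2 .
\end{equation}
This gives the upper bound. It also shows that an update with worst-case gain at least $ng^2$ lies within $\sqrt{\rho^2-1}\,g\sqrt n$ of $\bar D$. Apply this to both $Q$ and $gP$, and use the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemmas~\ref{lem:factor} and~\ref{lem:trace}, the rule $gP$ always gains at least $ng^2$. For the converse, take $G$ with $\sigma_i=\eps^i$ and $b=1$. By Lemma~\ref{lem:factor}, each $D_J$ has gradient $G$ in some quadratic model with $A=I$. Put $Q=\cA(G)$ in~\eqref{eq:average} and take expectations. For at least one $J$, the expected gain is at most $(1+\eps\chi^2)^2ng^2$. Letting $\eps\to0$ proves~\eqref{eq:exact}.

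Now fix $H$ and the law of $R$. The function $\overline H(t)=\E H(Rt)$ is finite, convex and strictly increasing. Let $D=UTV^\top$ be the member of the family with all signs positive, and diagonalize $V\Theta^{-1}V^\top=\sum_i\lambda_iz_iz_i^\top$. Put
\[
\omega_i=\frac{\overline H'_+(\|Dz_i\|_2)}{\|Dz_i\|_2}>0,\qquad \beta=\Big(\sum_i\lambda_i/\omega_i\Big)^{-1}.
\]
Let $\nu_J$ give mass $\beta\lambda_i/\omega_i$ to the unit vector $VJV^\top z_i$. We have $\|D_JVJV^\top z_i\|_2=\|Dz_i\|_2$. Hence the model with $\zeta\sim\nu_J$ has the subgradient
\[
\beta\,D_J\,VJ\Theta^{-1}JV^\top=\beta G
\]
at $D_J$. This observation does not depend on $J$, so the same argument applies with $Q=\cA(\beta G)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:log}: Muon's Guarantee}

When $A$ is not scalar, $P^\top D$ need not have positive eigenvalues, so the proof of Lemma~\ref{lem:trace} fails. We instead use Stein's identity~\cite{stein} to express $\E\langle P,D\rangle$ through a divergence, as in risk estimation for spectral estimators~\cite{candes}. Convexity makes every term of this divergence nonnegative, and a determinant inequality then removes the input law.

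Let $a_1\ge\dots\ge a_m$ be the eigenvalues of $A$, and put $s_i=a_i+\dots+a_m$.

\begin{lemma}[Removing the input law]\label{lem:det}
If $G=ADM$ with $M\succ0$, then for every $k\le n$,
\[
\prod_{i\le k}\frac{v_i^\top Mv_i}{\sigma_i}\ge\prod_{i\le k}\frac1{a_id_i}.
\]
\end{lemma}

\begin{proof}
The factors on the left equal $v_i^\top Yv_i$ for $Y=S^{-1/2}MS^{-1/2}$. The matrix $Y^{-1}$ is similar to $SM^{-1}=P^\top AD$. By (M2), the product of its $k$ largest eigenvalues is at most $\prod_{i\le k}a_id_i$. Now apply (M1).
\end{proof}

\begin{lemma}[Divergence bound]\label{lem:div}
Suppose that $\mu$ has finite support and that $y\mapsto H(\|y\|_A)$ is $C^2$. Let $M=\E_x[\omega(x)xx^\top]$, where $\omega(x)=H'(\|Dx\|_A)/\|Dx\|_A$ for $x\ne0$. Then for $k\le\min(n,m-2)$,
\[
\E\langle P,D\rangle\ge\frac12\,\E\sum_{i\le k}s_{i+2}\,\frac{v_i^\top Mv_i}{\sigma_i}.
\]
\end{lemma}

\begin{proof}
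\emph{Step 1: integration by parts.}
For $\tau>0$, let $P_\tau(G)=G(G^\top G+\tau^2I)^{-1/2}$. This is the gradient of the smooth function $\tr(G^\top G+\tau^2I)^{1/2}$. That function is the nuclear norm of $G$ stacked on $\tau I$, so it is convex. The derivative $P_\tau'(G)$ is therefore a positive semidefinite operator on $\R^{m\times n}$, and so is $\cH=\nabla^2\Phi(D)$.

The vector field $F_\tau=P_\tau\circ\nabla\Phi$ is bounded and $C^1$, and its divergence $\tr(P_\tau'(G)\cH)$ is nonnegative. Gaussian integration by parts against increasing smooth cutoffs, followed by monotone convergence, gives $\E\langle F_\tau(D),D\rangle=\E\dv F_\tau(D)$. By dominated convergence and Fatou's lemma,
\begin{equation}\label{eq:stein}
\E\langle P,D\rangle\ge\E\liminf_{\tau\to0}\tr\big(P_\tau'(G)\cH\big).
\end{equation}

\emph{Step 2: rotational directions.}
Complete $u_1,\dots,u_n$ to an orthonormal basis of $\R^m$, and set $\sigma_j=0$ and $v_j=0$ for $j>n$. For $i\le n$ and $i<j\le m$, put
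\[
E_{ij}=u_jv_i^\top-u_iv_j^\top,\qquad
\Omega=u_ju_i^\top-u_iu_j^\top,\qquad
\Omega'=v_jv_i^\top-v_iv_j^\top .
\]
Then $\Omega G+G\Omega'=(\sigma_i+\sigma_j)E_{ij}$. Differentiating the identity $P_\tau(e^{t\Omega}Ge^{t\Omega'})=e^{t\Omega}P_\tau(G)e^{t\Omega'}$ at $t=0$ gives
\[
P_\tau'(G)E_{ij}=\frac{\phi_\tau(\sigma_i)+\phi_\tau(\sigma_j)}{\sigma_i+\sigma_j}E_{ij},\qquad
\phi_\tau(\sigma)=\frac{\sigma}{\sqrt{\sigma^2+\tau^2}} .
\]
These eigenvectors are mutually orthogonal. As $\tau\to0$, the numerator tends to $\|E_{ij}\|_F^2$, which is $2$ for $j\le n$ and $1$ for $j>n$. All other eigenvectors contribute nonnegatively to the trace. Since $\sigma_j\le\sigma_i$,
\begin{equation}\label{eq:rot}
\liminf_{\tau\to0}\tr\big(P_\tau'(G)\cH\big)\ge\sum_{i\le k}\frac1{2\sigma_i}\sum_{j>i}\langle E_{ij},\cH E_{ij}\rangle .
\end{equation}

\emph{Step 3: curvature along these directions.}
Let $r=\|y\|_A>0$. The second derivative of $H(\|y\|_A)$ in a direction $z$ is
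\[
H''(r)\frac{(y^\top Az)^2}{r^2}+\frac{H'(r)}r\dist_A^2(z,\R y),
\]
where $\dist_A$ is distance in the norm $\|\cdot\|_A$. We drop the first term, which is nonnegative. Take $y=Dx$ and $z=E_{ij}x=(v_i^\top x)u_j-(v_j^\top x)u_i$, and let $L_x=\operatorname{span}\{u_i,Dx\}$. Enlarging $\R y$ to $L_x$ can only decrease the distance, so
\[
\langle E_{ij},\cH E_{ij}\rangle\ge\E_x\big[\omega(x)(v_i^\top x)^2\dist_A^2(u_j,L_x)\big].
\]
Because $u_i\in L_x$, the sum $\sum_{j>i}\dist_A^2(u_j,L_x)$ is the squared Frobenius distance from $A^{1/2}[u_i,\dots,u_m]$ to some matrix of rank at most two. By interlacing, the $l$th largest squared singular value of $A^{1/2}[u_i,\dots,u_m]$ is at least $a_{i+l-1}$. The Eckart--Young theorem then bounds the sum below by $s_{i+2}$. Thus
\[
\sum_{j>i}\langle E_{ij},\cH E_{ij}\rangle\ge s_{i+2}\,v_i^\top Mv_i .
\]
Substituting into~\eqref{eq:rot} and~\eqref{eq:stein} proves the lemma.
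\end{proof}

\begin{proof}[Proof of~\eqref{eq:align}]
First assume the hypotheses of Lemma~\ref{lem:div}. By AM--GM and Lemma~\ref{lem:det},
\begin{equation}\label{eq:amgm}
\E\langle P,D\rangle\ge\frac k2\Big(\prod_{i\le k}\frac{s_{i+2}}{a_i}\Big)^{1/k}\,\E\,(d_1\cdots d_k)^{-1/k}.
\end{equation}
Since $m-k-1\ge k$, both $s_1/s_{k+1}$ and $s_2/s_{k+2}$ are at most $1+\kappa=e^\Lambda$. The logarithm enters through the telescoping sum
\[
\sum_{i\le k}\frac{a_i}{s_i}\le\sum_{i\le k}\log\frac{s_i}{s_{i+1}}\le\Lambda .
\]
A second use of AM--GM gives
\[
\prod_{i\le k}\frac{a_i}{s_{i+2}}=\frac{s_1s_2}{s_{k+1}s_{k+2}}\prod_{i\le k}\frac{a_i}{s_i}\le e^{2\Lambda}\Big(\frac\Lambda k\Big)^k .
\]
Also $(d_1\cdots d_k)^{1/k}\le\|D\|_F/\sqrt k$, and $\E\|D\|_F^{-1}\ge(mn)^{-1/2}$ by Jensen's inequality. Inserting these bounds in~\eqref{eq:amgm} yields~\eqref{eq:align}.

It remains to remove the extra hypotheses. Suppose that $\Phi_N\to\Phi$ pointwise, with all models in $\cF_\kappa$. By convexity, $\nabla\Phi_N(D)\to\nabla\Phi(D)$ for almost every $D$ \cite[Theorem~24.5]{rock}. The limit has full rank by Lemma~\ref{lem:factor}, so the polar factors converge as well. Since $|\langle P,D\rangle|\le\|D\|_*$, inequality~\eqref{eq:align} passes to the limit.

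We apply this observation twice. For finitely supported $\mu$, convolve $t\mapsto H(|t|)$ with an even mollifier of width $1/N$ and add $t^2/N$. The resulting profiles are smooth, even, convex and strictly increasing on $[0,\infty)$, so Lemma~\ref{lem:div} applies to them, and they converge to $H$. For general $\mu$, use the empirical laws of an independent sample. Almost surely these eventually span $\R^n$, and $\Phi_N\to\Phi$ at all rational matrices. Convexity extends the convergence to all matrices \cite[Theorem~10.8]{rock}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:log}: No Rule Does Better}

We first show that a strongly graded input covariance reduces the problem to a question about Gram--Schmidt orthogonalization. Triangular reductions of this kind, and the rank-dependent weights they produce, go back to minimax covariance estimation~\cite{js}.

\begin{lemma}[Reduction to Gram--Schmidt]\label{lem:gs}
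Fix $A_0\succ0$, and let $Z=[z_1,\dots,z_n]$ be an $m\times n$ standard Gaussian matrix. Let $q_1,\dots,q_n$ be the Gram--Schmidt orthonormalization of $A_0z_1,\dots,A_0z_n$, and put $t_i=q_i^\top z_i$. Then every rule satisfies
\[
\inf_\Phi\Eff(\cA,\Phi)\le\frac1{mn}\sum_{i\le n}\E t_i^2 ,
\]
where $\Phi$ ranges over quadratic models with Gaussian inputs and with $A$ orthogonally similar to $A_0$.
\end{lemma}

\begin{proof}
Let $B_\eps=\diag(\eps,\eps^2,\dots,\eps^n)$, and take a measurable full singular value decomposition $G_\eps=A_0ZB_\eps=U_0\Sigma_0V_0^\top$. Put $T=U_0^\top ZV_0$. Let $O_1$ and $O_2$ be Haar orthogonal matrices, independent of each other and of $Z$. Set
\[
A=O_1A_0O_1^\top,\qquad \mu=N(0,O_2B_\eps O_2^\top),\qquad D=O_1ZO_2^\top .
\]
Then $D$ is standard Gaussian and independent of the model. The matrices $\tilde U=O_1U_0$ and $\tilde V=O_2V_0$ are independent Haar matrices, independent of $Z$. They satisfy $G=\tilde U\Sigma_0\tilde V^\top$ and $D=\tilde UT\tilde V^\top$.

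Let $J$ be an $m\times m$ diagonal sign matrix with leading $n\times n$ block $J'$. Replacing $(\tilde U,\tilde V)$ by $(\tilde UJ,\tilde VJ')$ preserves their law and leaves $G$ unchanged. Hence $\E[D\mid G]=\E[\tilde UJTJ'\tilde V^\top\mid G]$. Averaging over $J$ removes the off-diagonal entries of $T$. For every rule, it follows that
\[
\E\,\Gamma(\cA(G),D)\le\E\big\|\E[D\mid G]\big\|_F^2\le\sum_{i\le n}\E T_{ii}^2 .
\]
The left-hand side is an average over models, so it is at least the infimum over models.

Finally, for each $k\le n$, the exterior power of $G_\eps$ satisfies
\begin{equation}\label{eq:wedge}
\eps^{-k(k+1)/2}\,{\textstyle\bigwedge^k}G_\eps\longrightarrow(A_0z_1\wedge\dots\wedge A_0z_k)(e_1\wedge\dots\wedge e_k)^\top\qquad(\eps\to0).
\end{equation}
The limit has rank one almost surely. So the leading $k$-dimensional singular subspaces of $G_\eps$ converge to $\operatorname{span}(q_1,\dots,q_k)$ and $\operatorname{span}(e_1,\dots,e_k)$. The $i$th singular vectors therefore converge up to sign to $q_i$ and $e_i$, and $T_{ii}^2\to t_i^2$. Since $T_{ii}^2\le\|Z\|_F^2$, dominated convergence completes the proof.
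\end{proof}

The next lemma chooses the spectrum of $A_0$ so that the $t_i$ are small. Its pseudoinverse estimate adapts an argument from the analysis of randomized range finders~\cite{hmt}.

\begin{lemma}[A hard output spectrum]\label{lem:hard}
Let $1\le h\le\sqrt m$ and $A_0=\diag(a_1,\dots,a_m)$ with $a_l=e^{-\sqrt l/h}$. Then $\sum_{i\le n}\E t_i^2\le Cmh^2$.
\end{lemma}

\begin{proof}
Fix $i$. Let $\Pi$ be the orthogonal projection onto the complement of $A_0z_1,\dots,A_0z_{i-1}$. It is independent of $z_i$, and
\[
t_i=\frac{z_i^\top\Pi A_0z_i}{\|\Pi A_0z_i\|_2}.
\]
Put $p=p_i=\lceil5h(\sqrt i+h)\rceil$. Then $10\le p\le11h\max(\sqrt i,h)$, and so
\begin{equation}\label{eq:window}
\min\big(p/\sqrt i,\ \sqrt p\big)\le11h .
\end{equation}
If $|l-i|\le p$, then $|\sqrt l-\sqrt i|$ is at most the left side of~\eqref{eq:window}, so $e^{-11}\le a_l/a_i\le e^{11}$. Comparison with an integral gives
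\begin{equation}\label{eq:sum}
\sum_{l\le m}\min\Big(\frac{a_l}{a_i},\frac{a_i}{a_l}\Big)=\sum_{l\le m}e^{-|\sqrt l-\sqrt i|/h}\le1+4h\sqrt i+2h^2\le p .
\end{equation}
These two facts imply
\begin{equation}\label{eq:tails}
\sum_{l\le i+p}a_l^{-2}\le Cp\,a_i^{-2},\qquad \sum_{l>i-p}a_l^2\le Cp\,a_i^2 ,
\end{equation}
with sums restricted to $1\le l\le m$. We will also use that the reciprocal of a chi-squared variable with at least $p$ degrees of freedom has $L^4$ norm at most $C/p$.

\emph{Step 1: the last indices.}
Suppose that $i+p_i>m$. Since $q_i$ lies in the range of $\Pi$, we have $\E t_i^2\le\E\|\Pi z_i\|_2^2=m-i+1\le p_m$. There are at most $p_m$ such indices, so together they contribute at most $p_m^2\le121mh^2$. From now on assume that $r=i+p\le m$. It suffices to show that $\|t_i\|_{L^2}\le Ch$.

\emph{Step 2: the denominator.}
Truncate $z_1,\dots,z_i$ to their first $r$ coordinates. Let $y\in\R^r$ be the component of the last truncated vector orthogonal to the others, and pad $y$ with zeros. Then $\|y\|_2^2$ is chi-squared with $p+1$ degrees of freedom. The direction $\theta=y/\|y\|_2$ is uniform on $\mathbb S^{r-1}$ and independent of $\|y\|_2$.

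The vector $A_0^{-1}y$ is orthogonal to $A_0z_j$ for all $j<i$, so
\[
\|\Pi A_0z_i\|_2\ge\frac{\langle A_0^{-1}y,A_0z_i\rangle}{\|A_0^{-1}y\|_2}=\frac{\|y\|_2}{\|A_0^{-1}\theta\|_2}.
\]
We have $\|\theta_l^2\|_{L^2}\le\sqrt3/r$. By Minkowski's inequality and~\eqref{eq:tails}, the variable $\|A_0^{-1}\theta\|_2^2=\sum_{l\le r}a_l^{-2}\theta_l^2$ has $L^2$ norm at most $Cp/(ra_i^2)$. Hence
\begin{equation}\label{eq:den}
\big\|\,\|\Pi A_0z_i\|_2^{-1}\big\|_{L^4}\le\frac C{a_i\sqrt r}.
\end{equation}

\emph{Step 3: the diagonal of $\Pi$.}
We claim that
\begin{equation}\label{eq:lev}
\|\Pi_{ll}\|_{L^4}\le C\min(1,a_i^2/a_l^2)\qquad(1\le l\le m).
\end{equation}
We always have $\Pi_{ll}\le1$. This proves the claim for $l>i-p$, where $a_l\le Ca_i$.

For $l\le i-p$, let $Z_1$ consist of the first $i-p$ rows of $[z_1,\dots,z_{i-1}]$. Put $w=Z_1^\top(Z_1Z_1^\top)^{-1}e_l$. Then $Z_1w=e_l$, and $\|w\|_2^{-2}$ is chi-squared with $p$ degrees of freedom. The vector $a_l^{-1}A_0[z_1,\dots,z_{i-1}]w$ lies in the kernel of $\Pi$ and agrees with $e_l$ in its first $i-p$ coordinates. The remaining rows are independent of $w$, so
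\[
\Pi_{ll}=\dist^2(e_l,\ker\Pi)\le a_l^{-2}\|w\|_2^2\sum_{j>i-p}a_j^2\xi_j^2 ,
\]
where the $\xi_j$ are standard normal and independent of $w$. Minkowski's inequality and~\eqref{eq:tails} now give~\eqref{eq:lev}.

\emph{Step 4: the numerator.}
Given $\Pi$, the Gaussian quadratic form $z_i^\top\Pi A_0z_i$ has $L^4$ norm at most $\tr(\Pi A_0)+C\|\Pi A_0\|_F$. By~\eqref{eq:lev} and~\eqref{eq:sum},
\[
\|\tr(\Pi A_0)\|_{L^4}\le\sum_la_l\|\Pi_{ll}\|_{L^4}\le Ca_ip,\qquad
\big\|\,\|\Pi A_0\|_F^2\big\|_{L^2}\le\sum_la_l^2\|\Pi_{ll}\|_{L^4}\le Ca_i^2r .
\]
The numerator of $t_i$ therefore has $L^4$ norm at most $Ca_i(p+\sqrt r)$. H\"older's inequality, \eqref{eq:den} and~\eqref{eq:window} give
\[
\|t_i\|_{L^2}\le C\Big(1+\frac p{\sqrt{i+p}}\Big)\le Ch .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Inequality~\eqref{eq:align} was proved above. It gives
\[
\Eff(\eta_\kappa P,\Phi)\ge\frac{\eta_\kappa^2}{m}=\frac{k^5e^{-4\Lambda/k}}{4\Lambda^2m^2n^3}.
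\]
We have $k\ge n/4$, and $\Lambda\le2\log\kappa\le2\sqrt n$ in the stated range of $\kappa$. This proves the first bound in~\eqref{eq:log}.

For the last bound, take $h=\sqrt m/\log\kappa\in[1,\sqrt m]$. The matrix $A_0$ of Lemma~\ref{lem:hard} has condition number at most $e^{\sqrt m/h}=\kappa$. By Lemmas~\ref{lem:gs} and~\ref{lem:hard}, every rule has worst-case efficiency at most $Ch^2/n=C(m/n)/\log^2\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
(a) Take $G=DB_\eps$, as in the proof of Lemma~\ref{lem:gs} with $A_0=I$ and $Z=D$. By~\eqref{eq:wedge}, $\sigma_{i+1}/\sigma_i\to0$ for every $i<n$. Let $\hat Q$ be $U\Sigma^\alpha V^\top$ scaled to unit Frobenius norm. The largest gain along $\hat Q$ is $\langle\hat Q,D\rangle^2$. It tends to $t_1^2$ if $\alpha>0$ and to $t_n^2$ if $\alpha<0$. For $A_0=I$ we have $\E t_i^2=m-i+1\le m$, so dominated convergence gives the claim.

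(b) Since $(GB^{-1})^\top=D^\top A$, Lemma~\ref{lem:trace} gives $\langle\polar(GB^{-1}),D\rangle\ge ng$. The efficiency is therefore at least $(\E g)^2/n$. As $g^2/n\to1/e$ in probability, Fatou's lemma completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:log}: Sharp Constants}

\begin{proof}[Proof of Theorem~\ref{thm:taper}]
The last bound in~\eqref{eq:taper} is Lemma~\ref{lem:gs} with $A_0=I$, where $\E t_i^2=m-i+1$.

For the guarantees, rotation invariance lets us assume that $B=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. Put $y_i=u_i^\top Dv_i=\sigma_iv_i^\top B^{-1}v_i>0$. Let $r_i$ be the distance from the $i$th column of $D$ to the span of the earlier columns, so that $r_i^2$ is chi-squared with $m-i+1$ degrees of freedom.

The product $\sigma_1\cdots\sigma_j$ is at least the volume spanned by the first $j$ columns of $G$, which equals $\prod_{i\le j}\lambda_ir_i$. Combining this with (M1) for $B^{-1}$ gives
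\begin{equation}\label{eq:major}
\prod_{i\le j}y_i\ge\prod_{i\le j}r_i\qquad(1\le j\le n).
\end{equation}
Since $y_i\le d_1$, it follows that each $\log y_i$ is integrable.

Let $w_i=\exp\E\log r_i$, a decreasing sequence. The digamma function satisfies $\psi(x)>\log(x-1/2)$ for $x>1/2$, so
\[
w_i^2=2\exp\psi\big((m-i+1)/2\big)\ge m-i .
\]
For any $\beta_1\ge\dots\ge\beta_n\ge0$, the inequality $y\ge w+w\log(y/w)$ gives
\[
\E\sum_i\beta_iy_i\ge\sum_i\beta_iw_i+\sum_i\beta_iw_i\,\E\log\frac{y_i}{r_i}\ge\sum_i\beta_i\sqrt{m-i}.
\]
Here the sum containing the logarithms is nonnegative by Abel summation and~\eqref{eq:major}, because $\beta_iw_i$ is nonincreasing. Taking $\beta_i=\sqrt{m-i}$ shows that $\cA_\star$ has expected gain at least $\sum_i(m-i)$, which is the first bound in~\eqref{eq:taper}. Taking $\beta_i=1$ gives $\E\langle P,D\rangle\ge n\eta$, and hence $\Eff(\eta P,\Phi)\ge\eta^2/m$.

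For the loss, note that $\Phi(D)-\Phi(D-\eta P)=\eta\|G\|_*-\frac12\eta^2\tr B$. We also have
\[
\|G\|_*\ge\langle\polar(D),DB\rangle=\tr\big((D^\top D)^{1/2}B\big).
\]
By rotation invariance, $\E(D^\top D)^{1/2}=(\E\|D\|_*/n)I$, and $\E\|D\|_*\ge\E\langle P,D\rangle\ge n\eta$. The expected decrease is therefore at least $\frac12\eta^2\tr B=(\eta^2/m)\,\E\Phi(D)$.

Finally, suppose that $n/m\to1-s^2$ with $0\le s<1$. The minimax value tends to $(1+s^2)/2$, and a Riemann sum gives
\[
\frac{\eta^2}{m}\to\frac49\cdot\frac{(1+s+s^2)^2}{(1+s)^2}.
\]
The ratio of these limits is at least $8/9$, because $(1+s+s^2)^2=(1+s)^2(1+s^2)+s^2$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

Xu~\cite{xu} asked for a curvature-based account of Muon that survives changes in the radial law. Theorem~\ref{thm:exact} gives one that holds for every radial law, needs no kink, and measures progress in the Euclidean norm. An unknown input law can set the singular values of the gradient arbitrarily. With isotropic output curvature, however, it cannot change the determinant of $P^\top D$ or make any eigenvalue of that matrix negative. These two facts guarantee Muon a gain of $ng^2$, and no rule can guarantee more.

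Theorem~\ref{thm:log} shows that this explanation weakens only slowly when the output curvature is anisotropic. The cost is a factor of order $\log^2\kappa$, and every rule that sees only the current gradient must pay it. Doing substantially better in the worst case requires more information, such as the input statistics used by Newton--Muon.

\paragraph{Scope and future directions.}
The results concern one step with an exact polar factor. They cover minibatches whose inputs span $\R^n$, but not additive gradient noise, momentum, or output curvature whose shape varies with the input. Optimality refers to distance from the minimizer. We control the training loss only in Theorem~\ref{thm:taper}, and we make no minimax claim for it.

The constants in~\eqref{eq:log} are not optimized, and the two sides depend differently on the aspect ratio. The impossibility bound also uses input covariances of unbounded condition number. It remains open to find the exact constant in the logarithmic law, and to decide whether the order $1/\log^2\kappa$ is still the best possible when both Kronecker factors have condition number at most $\kappa$. We have not tested whether the rank-dependent weights of Theorem~\ref{thm:taper} help in practical training.

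\end{document}
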